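\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rh}{\hat{\mathcal{R}}}
\def\etal{\emph{et al}.}

\begin{document}

\title{An Elementary Proof of the Generalization Error Bounds for Variational Estimates of Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational estimators of mutual information (MI) maximize an empirical lower bound over a class of critics. Sreekar, Tiwari and Namboodiri bounded the generalization error of the TUBA and Donsker--Varadhan estimates in terms of the \textit{empirical Rademacher complexity} of this class. Their proof quotes four results, one of which is a concentration inequality that rests on the entropy method. We give a short proof that assumes none of them. The terms of the empirical process are exchanged for Rademacher terms one at a time, and the exponential cost of each exchange is controlled by the midpoint inequality for a convex function. The argument needs no entropy inequality, no ghost sample and no expected Rademacher complexity. It gives both bounds with smaller constants, and it repairs a step in the original treatment of the Donsker--Varadhan estimate.
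\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be random variables with joint law $\PP=\PP_{XY}$, and write $\QQ=\PP_X\otimes\PP_Y$. Their mutual information is
\begin{equation*}
I(X;Y)=\int \log\frac{d\PP}{d\QQ}\,d\PP .
\end{equation*}
When only samples are available, a common way to estimate it is to choose a lower bound indexed by a function $f$, called the critic, and to maximize the sample version of that bound over a class $\F$. One then needs to compare the sample version with the true lower bound, uniformly over $\F$.

The main theorem of Sreekar \etal{} \cite[Theorem 2]{sreekar} makes this comparison for uniformly bounded classes. Its proof combines McDiarmid's inequality, symmetrization, the contraction principle, and a lower tail inequality for empirical Rademacher averages. The last of these is much the deepest. It allows the bound to depend on the observed complexity at an additive cost of order $1/n$ rather than $1/\sqrt n$.

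We show that the last three results can be replaced together by one inequality about a single sample point. Symmetrization costs a factor $2$ in front of the Rademacher term, while the theorem allows a factor $4$. Since $2$ is the midpoint of $0$ and $4$, convexity shows that a centered sample term raises a supremum, on average, by at most half as much as a Rademacher term of weight $4$ does. That half is what the inequality $e^{-x}\le 1-x/2$ on $[0,1]$ needs in order to turn a comparison of means into an exponential bound.

Section \ref{related} discusses earlier work and Section \ref{prelim} fixes notation. Section \ref{theory} states the results, and Section \ref{comparison} compares the two proofs. Complete proofs are in Appendices \ref{appA} and \ref{appB}.

\section{Related Work}
\label{related}
\subsection{Mutual Information Estimation}
Nguyen \etal{} \cite{nguyen} estimated divergences through their convex dual representations, and Belghazi \etal{} \cite{belghazi} trained neural critics on the representation of Donsker and Varadhan \cite{donsker}. Poole \etal{} \cite{poole} placed such estimators in a common framework, which includes the tractable unnormalized Barber--Agakov (TUBA) bound. Song and Ermon \cite{song} showed that their variance can be exponential in the true MI. Sreekar \etal{} \cite{sreekar} proved the error bounds considered here and used them to motivate kernel critics. We know of no other proof of these bounds. Their separate complexity estimate for kernel critics is not our subject.

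\subsection{Concentration of Rademacher Averages}
The textbook route to a data-dependent bound applies McDiarmid's inequality \cite{mcdiarmid} twice, to the error and to the Rademacher average; see Bartlett and Mendelson \cite{bm} or the recent account of Bandeira \etal{} \cite{bandeira}. The second application enlarges the square-root term, so this route does not give the theorem of \cite{sreekar}. That theorem uses Lemma A.4 of Bartlett \etal{} \cite{bbm}, which is derived from the inequalities of Boucheron \etal{} \cite{blm00,blm03} for self-bounding functions.

Several ideas in our proof are borrowed. The first step in the proof of Theorem \ref{th:one} is the standard martingale argument behind McDiarmid's inequality. The supremum over pairs in Lemma \ref{lem:swap} comes from the coordinatewise proof of the contraction principle \cite{lt,meir}. Potentials that mix observed terms with Rademacher terms were used by Rakhlin \etal{} \cite{rakhlin}; there the signs are attached to future points, and here to points already seen. Obtaining exponential bounds from convexity and induction on coordinates goes back to Maurey \cite{maurey} and Talagrand \cite{talagrand}, and Marchina \cite{marchina} treats suprema of empirical processes by martingale decomposition. Inequality \eqref{eq:ville} is a two-step case of Ville's maximal inequality \cite{ville}. The part we have not seen elsewhere is the interpolation \eqref{eq:hybrid} and its control by the midpoint inequality, which lead directly from the expected error to the observed complexity.

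\section{Preliminary}
\label{prelim}
\subsection{Variational Lower Bounds of Mutual Information}
For a bounded critic $f$ on $\mathcal{X}\times\mathcal{Y}$ and a baseline $a>0$, the two lower bounds on $I(X;Y)$ are
\begin{align*}
I_{TUBA}(f)&=\E_\PP[f]-\tfrac1a\,\E_\QQ[e^f]-\log a+1,\\
I_{DV}(f)&=\E_\PP[f]-\log\E_\QQ[e^f].
\end{align*}
We observe $Z_1,\dots,Z_n$ with law $\PP$ and $Z'_1,\dots,Z'_m$ with law $\QQ$, all independent. Replacing $\PP$ and $\QQ$ by the empirical laws $\PP_n$ and $\QQ_m$ gives the estimates $\hat I^{n,m}_{TUBA}(f)$ and $\hat I^{n,m}_{DV}(f)$.

\subsection{Rademacher Averages}
Throughout, $\F$ is a nonempty class of measurable functions with values in $[-M,M]$. We take $M>0$, as the case $M=0$ is trivial. Suprema over $\F$ are assumed measurable, which is the convention of \cite{bbm} and is implicit in \cite{sreekar}. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the data, and let $\E_\sigma$ average over the signs alone. The empirical Rademacher averages of the two samples are
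\begin{equation*}
\Rh_n=\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(Z_i),\qquad
\Rh_m=\E_\sigma\sup_{f\in\F}\frac1m\sum_{i=1}^m\sigma_if(Z'_i).
\end{equation*}
Both are nonnegative, as one sees by fixing a single $f$. We write $x^+=\max(x,0)$.

\section{Theory \& Our Approach}
\label{theory}
\subsection{Theoretical Guarantees}
For $a,t>0$ put
\begin{gather*}
v_a=\frac{4M^2}{n}+\frac{(e^M-e^{-M})^2}{a^2m},\qquad
b_a=4M\max\Big(\frac1n,\frac{e^M}{am}\Big),\\
\varepsilon(a,t)=4\Rh_n+\frac{4e^M}{a}\Rh_m+b_at+\sqrt{\frac{v_at}{2}} .
\end{gather*}

\begin{theorem}[Generalization Error Bounds]
\label{th:main}
For all $a,t>0$, each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\sup_{f\in\F}\big(I_{TUBA}(f)-\hat I^{n,m}_{TUBA}(f)\big)&\le\varepsilon(a,t),\label{eq:tuba}\\
\sup_{f\in\F}\big(I_{DV}(f)-\hat I^{n,m}_{DV}(f)\big)&\le\varepsilon(e^{-M},t).\label{eq:dv}
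\end{align}
\end{theorem}

This contains the theorem of \cite{sreekar} in full. Given $\delta\in(0,1)$, take $t=\log(2/\delta)$. Then \eqref{eq:tuba} and \eqref{eq:dv} hold together with probability at least $1-\delta$, and a term-by-term comparison gives
\begin{align*}
\varepsilon(a,t)&\le 4\Rh_n+\frac{8e^M}{a}\Rh_m+\Big(\frac{4M}{n}+\frac{8Me^M}{am}\Big)\log\frac4\delta
+\sqrt{\frac12\Big(\frac{4M^2}{n}+\frac{(e^M-e^{-M})^2}{a^2m}\Big)\log\frac2\delta},\\
\varepsilon(e^{-M},t)&\le 4\Rh_n+8e^{2M}\Rh_m+\Big(\frac{4M}{n}+\frac{8Me^{2M}}{m}\Big)\log\frac4\delta
+\sqrt{\frac12\Big(\frac{4M^2}{n}+\frac{(e^{2M}-1)^2}{m}\Big)\log\frac2\delta}.
\end{align*}
The right-hand sides are the two bounds of \cite[Theorem 2]{sreekar}.

\subsection{Proof Methodology}
Both parts of Theorem \ref{th:main} come from one statement about a single sample, whose law is arbitrary.

\begin{theorem}
\label{th:one}
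Let $Z_1,\dots,Z_n$ be i.i.d. Let $\psi:[-M,M]\to\mathbb{R}$ be $L$-Lipschitz, $L>0$, with values in an interval of length $c$, and set
\begin{equation*}
D=\sup_{f\in\F}\frac1n\sum_{i=1}^n\big(\psi(f(Z_i))-\E\psi(f(Z_i))\big).
\end{equation*}
Then for all $s>0$ and $b\ge 4LM/n$,
\begin{equation*}
\E\exp\left(\frac{D-4L\Rh_n-c^2/(8ns)}{s+b}\right)\le1 .
\end{equation*}
\end{theorem}

To prove it, we reveal the sample one point at a time and follow two sequences that start at $\E D$. The first is the conditional mean of $D$, and ends at $D$. The second turns each revealed point into a Rademacher term, and ends at $4L\Rh_n$. Appendix \ref{appA} shows that the first is unlikely to rise much and the second is unlikely to fall much. Appendix \ref{appB} deduces Theorem \ref{th:main} by taking $\psi(x)=-x$ for one sample and $\psi(x)=e^x/a$ for the other.

\section{Comparison with the Original Proof}
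\label{comparison}
\subsection{Ingredients}
Written out in full, the proof in \cite{sreekar} consists of the martingale argument for bounded differences, a ghost sample symmetrization, an induction for the contraction principle, and the lower tail inequality. The last requires the self-bounding property of Rademacher averages, tensorization of entropy, a modified logarithmic Sobolev inequality, and the integration of a differential inequality. The pieces are then assembled once for each estimate.

Our proof keeps the martingale argument. The other three parts are replaced by Lemma \ref{lem:swap} and Step 2 of Appendix \ref{appA}, and the assembly is done once for both estimates. The coefficient of $\Rh_m$ is halved, and for either bound alone all logarithms improve to $\log(1/\delta)$.

\subsection{The Donsker--Varadhan Estimate}
Appendix B of \cite{sreekar} removes the logarithm through the inequality
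\begin{equation*}
\E\sup_f\big(\log\E_{\QQ_m}[e^f]-\log\E_\QQ[e^f]\big)\le e^M\,\E\sup_f\big(\E_{\QQ_m}[e^f]-\E_\QQ[e^f]\big),
\end{equation*}
where we have corrected a misprinted subscript. This inequality can fail. Let $m=1$, let $\chi$ be a function taking the values $\pm1$ with equal probability under $\QQ$, and let $\F=\{\log(2+\chi),\log(4+\chi)\}$. The right side is $e^M\E_\QQ[\chi]=0$, while the left side is $\frac12\log\frac32+\frac12\log\frac34>0$. The Lipschitz property of the logarithm only gives a bound by the positive part of the difference. Inequality \eqref{eq:master} below includes that positive part at no cost, so the theorem stated in \cite{sreekar} stands.

\section{Conclusion}
The generalization error bounds for the TUBA and Donsker--Varadhan estimates follow from Hoeffding's lemma, Markov's inequality and convexity. The constant $4$ in front of the empirical Rademacher average leaves enough room to exchange sample terms for Rademacher terms one at a time, so the entropy method is not needed. Theorem \ref{th:one} is not specific to mutual information and applies to any Lipschitz function of a bounded class.

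\appendices
\section{Rademacher Complexity}
\label{appA}
We recall Hoeffding's lemma \cite{hoeffding} with its usual proof.

\begin{lemma}
\label{lem:hoeffding}
If $\xi$ has mean zero and takes values in an interval of length $\gamma$, then $\E e^{\lambda\xi}\le e^{\lambda^2\gamma^2/8}$ for all real $\lambda$.
\end{lemma}
\begin{IEEEproof}
The function $\lambda\mapsto\log\E e^{\lambda\xi}$ and its derivative vanish at $0$. Its second derivative is the variance of $\xi$ under the law reweighted by $e^{\lambda\xi}$, which is at most $\gamma^2/4$.
\end{IEEEproof}

In the setting of Theorem \ref{th:one}, put $\varphi=\psi/n$ and $\ell=L/n$, so that $\varphi$ is $\ell$-Lipschitz. Define the sample terms and the Rademacher terms
\begin{equation*}
d_i(f)=\varphi(f(Z_i))-\E\varphi(f(Z_i)),\qquad r_i(f)=4\ell\sigma_if(Z_i).
\end{equation*}
With suprema taken over $\F$, we have $D=\sup\sum_i d_i$ and $4L\Rh_n=\E_\sigma\sup\sum_i r_i$.

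\begin{lemma}[Exchange of one term]
\label{lem:swap}
Fix $k$ and a bounded nonrandom function $u:\F\to\mathbb{R}$. Then $w=\E_\sigma\sup(u+r_k)-\sup u$, which is a function of $Z_k$, satisfies
\begin{equation*}
0\le w\le4\ell M\qquad\text{and}\qquad \E\sup(u+d_k)\le\sup u+\tfrac12\E w .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Consider the random convex function
\begin{equation*}
h(x)=\sup_{f,g\in\F}\Big(\frac{u(f)+u(g)}{2}+x\ell\,|f(Z_k)-g(Z_k)|\Big),\qquad x\ge0.
\end{equation*}
Clearly $h(0)=\sup u$. By the symmetry between $f$ and $g$ the absolute value may be dropped, so
\begin{equation*}
h(2)=\tfrac12\sup_f\big(u(f)+4\ell f(Z_k)\big)+\tfrac12\sup_g\big(u(g)-4\ell g(Z_k)\big)=\E_\sigma\sup(u+r_k).
\end{equation*}
Thus $w=h(2)-h(0)$, which lies in $[0,4\ell M]$ because $0\le|f-g|\le2M$. Next, split $u$ into halves, use $\sup\E\le\E\sup$, and apply the Lipschitz property:
\begin{align*}
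\E\sup(u+d_k)&\le\E\sup_f\Big(\frac{u(f)}2+\varphi(f(Z_k))\Big)+\sup_g\E\Big(\frac{u(g)}2-\varphi(g(Z_k))\Big)\\
&\le\E\sup_{f,g}\Big(\frac{u(f)+u(g)}2+\varphi(f(Z_k))-\varphi(g(Z_k))\Big)\le\E h(1).
\end{align*}
By convexity, $h(1)\le\frac12(h(0)+h(2))=\sup u+\frac12w$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:one}]
Let $\E_k$ be the conditional expectation given $Z_1,\dots,Z_k$; it always averages over the signs. For $0\le k\le n$ define
\begin{equation}
\label{eq:hybrid}
A_k=\E_kD,\qquad B_k=\E_k\sup\Big(\sum_{i\le k}r_i+\sum_{i>k}d_i\Big).
\end{equation}
Then $A_0=B_0=\E D$, $A_n=D$ and $B_n=4L\Rh_n$.

\emph{Step 1.} Changing $Z_k$ changes $D$ by at most $c/n$, and by independence the same is true of $A_k$. Given $Z_1,\dots,Z_{k-1}$, the increment $A_k-A_{k-1}$ therefore has mean zero and lies in an interval of length $c/n$. By Lemma \ref{lem:hoeffding},
\begin{equation}
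\label{eq:A}
\E_{k-1}e^{(A_k-A_{k-1})/s}\le e^{c^2/(8n^2s^2)} .
\end{equation}

\emph{Step 2.} Let $u=\sum_{i<k}r_i+\sum_{i>k}d_i$, which involves neither $Z_k$ nor $\sigma_k$. Put $C=\E_{k-1}\sup u=\E_k\sup u$ and $W=B_k-C$. Apply Lemma \ref{lem:swap} with all variables other than $Z_k,\sigma_k$ held fixed, and then average over $\sigma_1,\dots,\sigma_{k-1}$ and $Z_{k+1},\dots,Z_n$. This gives
\begin{equation*}
0\le W\le b,\qquad B_{k-1}\le C+\tfrac12\E_{k-1}W .
\end{equation*}
Write $\mu=\E_{k-1}W/(2b)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\begin{equation}
\label{eq:B}
\E_{k-1}e^{(B_{k-1}-B_k)/b}\le e^{\mu}\,\E_{k-1}e^{-W/b}\le e^{\mu}(1-\mu)\le1 .
\end{equation}

\emph{Step 3.} Let $U=A_n-A_0-c^2/(8ns)$ and $V=B_0-B_n$. Using \eqref{eq:A} and \eqref{eq:B} successively for $k=n,\dots,1$, we get $\E e^{U/s}\le1$ and $\E e^{V/b}\le1$. By convexity of the exponential,
\begin{equation*}
\E e^{(U+V)/(s+b)}\le\frac{s}{s+b}\,\E e^{U/s}+\frac{b}{s+b}\,\E e^{V/b}\le1 .
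\end{equation*}
This is the claim, because $U+V=D-4L\Rh_n-c^2/(8ns)$.
\end{IEEEproof}

\section{Generalization Error Bounds}
\label{appB}
\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $s=\sqrt{v_a/(8t)}$ and $\tau=s+b_a$, and define
\begin{align*}
D_1&=\sup_f\big(\E_\PP[f]-\E_{\PP_n}[f]\big),&
G_1&=D_1-4\Rh_n-\frac{4M^2}{8ns},\\
D_2&=\frac1a\sup_f\big(\E_{\QQ_m}[e^f]-\E_\QQ[e^f]\big),&
G_2&=D_2-\frac{4e^M}{a}\Rh_m-\frac{(e^M-e^{-M})^2}{8a^2ms}.
\end{align*}
Apply Theorem \ref{th:one} with $b=b_a$ to each sample. For the first take $\psi(x)=-x$, $L=1$ and $c=2M$. For the second take $\psi(x)=e^x/a$, $L=e^M/a$ and $c=(e^M-e^{-M})/a$. We obtain $\E e^{G_1/\tau}\le1$ and $\E e^{G_2/\tau}\le1$.

For every real $x$ we have $\Pr(G_2^+>x)\le e^{-x/\tau}$, by Markov's inequality if $x\ge0$ and trivially if $x<0$. As $G_1$ and $G_2$ are independent, conditioning on $G_1$ gives
\begin{equation}
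\label{eq:ville}
\Pr\big(G_1+G_2^+>\tau t\big)\le\E e^{G_1/\tau-t}\le e^{-t}.
\end{equation}
Also $D_2^+\le G_2^++(D_2-G_2)$, because $D_2-G_2\ge0$. Hence, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:master}
D_1+D_2^+\le4\Rh_n+\frac{4e^M}{a}\Rh_m+\frac{v_a}{8s}+(s+b_a)t=\varepsilon(a,t).
\end{equation}

For every $f\in\F$ we have $I_{TUBA}(f)-\hat I^{n,m}_{TUBA}(f)\le D_1+D_2$, so \eqref{eq:master} proves \eqref{eq:tuba}.

For \eqref{eq:dv}, take $a=e^{-M}$. Given $f\in\F$, let $x=\E_{\QQ_m}[e^f]$ and $y=\E_\QQ[e^f]$. Then $y\ge a$, so
\begin{equation*}
\log x-\log y\le\frac{x-y}{y}\le\frac{(x-y)^+}{a}\le D_2^+ .
\end{equation*}
Thus $I_{DV}(f)-\hat I^{n,m}_{DV}(f)\le D_1+D_2^+$, and \eqref{eq:master} proves \eqref{eq:dv}.
\end{IEEEproof}

\end{document}
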